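# On the Number of Directions Explored by Line Crossover in Flat Fitness Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A self-adaptive evolutionary algorithm should spread along every direction of a flat region. For real-coded genetic algorithms (GAs), this has been checked through the expected variance along one fixed direction, which gives population sizes independent of the dimension $N$. We ask how many directions a single run occupies. We assume a flat landscape, no mutation, an initial population with a density, and *line* crossover, whose random weights have a density and are shared by all coordinates.

When parents are sampled with replacement, a large population of size $\mu$ falls within a bounded number of generations into an affine subspace of dimension $\min\{N,(c\pm\varepsilon)\mu\}$. With high probability its dimension then stays in this range for exponentially many generations. The constant $c$ does not depend on the law of the weights. For the generational GA it is the value of an explicit minimization problem, numerically $0.4406$. For the steady-state GA with $\rho$ parents we find it in closed form; for two parents it is $\ln4-1$. When parents are paired without replacement, simulated binary crossover spreads exponentially in all $N$ directions if and only if the (even) population size is at least $2N+2$, whatever its distribution index.

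**Keywords**

Self-adaptation, Population dimension, Population sizing, Line crossover, Simulated binary crossover, Random pedigrees, Lyapunov exponents

## I. Introduction

Real-coded GAs place children at distances proportional to the distance between their parents. This is how simulated binary crossover (SBX) [2], blend crossover (BLX) [3] and fuzzy recombination (FR) [4] adapt the scale of the search. Beyer and Deb [1] postulated that such an algorithm should increase its population variance exponentially in a flat landscape, and that it should do so along arbitrary directions. They calculated the expected variance of one component and derived a minimal population size for each operator. Later analyses of flat landscapes, such as [5] for bit strings and [6] for a steady-state GA, also follow a scalar measure of diversity.

A scalar measure does not show whether all directions are explored *at the same time*. A population confined to a random line may have a large expected variance along every fixed direction. Line crossover never leaves the affine hull of the population, so $\mu>N$ is clearly necessary. In this paper we determine how much more is needed.

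The closest earlier work we know of concerns distributed storage, where a failed node is replaced by a random linear combination of a few others. Nguyen et al. [7] used a time-backward argument to show that data can survive for a time exponential in the number of nodes. Abdrashitov and Médard [8], [9] studied the long-term durability of such systems analytically and numerically. Apart from the field of coefficients and details of the sampling, their process is our steady-state GA. To our knowledge its limiting rank has not been determined. In population genetics, Chang [10] found the fraction of a biparental population that becomes ancestral to everybody. Counting ancestors bounds the dimension from above, but this bound turns out not to be sharp. Exact formulas are known for the matching number and the rank of a single sparse random graph or matrix [11], [12]. Here we need the rank of a product with up to exponentially many sparse factors.

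Section II states the results. Section III calculates the dimension after a fixed number of generations, and Section IV extends the calculation to exponentially many. Section V treats mating without replacement, and Section VI compares the resulting population sizes.

## II. Spreading in All Directions

### A. Recombination operators and mating schemes

The population consists of $\mu$ points of $\mathbb R^N$. The initial population has a joint density and is independent of all later random choices. Two parents $x,x'$ produce the children

$$y=\tfrac12[(1-\beta)x+(1+\beta)x'],\qquad y'=\tfrac12[(1+\beta)x+(1-\beta)x']. \tag{1}$$

The factor $\beta$ has a density and is drawn anew for each mating. It is uniform for BLX and triangular for FR. For SBX with index $\eta\ge0$ its density is

$$p(\beta)=\tfrac12(\eta+1)\beta^{\eta}\quad(0<\beta\le1),\qquad p(\beta)=\tfrac12(\eta+1)\beta^{-\eta-2}\quad(\beta>1). \tag{2}$$

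We use *one* $\beta$ for all coordinates. The operator then commutes with rotations, and the analysis of [1] applies to every direction. Our results do not concern implementations that draw a separate $\beta$ for each coordinate.

Since the landscape is flat, selection is uniform. We consider three schemes.

1. *Generational scheme* G, the one analyzed in [1]. Here $\mu$ is even. Each of $\mu/2$ matings draws two parents independently and uniformly and applies (1). The children form the next generation.
2. *Steady-state scheme* S$_\rho$, with $\rho\ge2$. A step draws $\rho$ parents independently and uniformly, and forms one child as their weighted sum. The weights $\xi_i$ have a density on the hyperplane $\sum\xi_i=1$. The child replaces a uniformly chosen individual. A generation consists of $\mu$ steps.
3. *Matching scheme* M. Here $\mu$ is even. The population is split uniformly at random into pairs, and each pair is replaced by its children (1).

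### B. Definition of the measures

Let $D_g$ be the dimension of the affine hull of generation $g$. Let $\sigma_1^{(g)}\ge\dots\ge\sigma_N^{(g)}$ be its principal standard deviations, that is, the square roots of the eigenvalues of its covariance matrix. Spreading in all directions means that $\sigma_N^{(g)}$ grows exponentially. In particular, it requires $D_g=N$.

### C. Results

Define

$$c_\rho:=1-\sum_{k=1}^\infty\frac1{k(k\rho+1)},\qquad c_{\rm G}:=\inf\Big\{\ell_n+\sum_{t=0}^{n-1}\ell_t(1-\ell_t)(1-f_t)^2\Big\}. \tag{3}$$

The infimum is over $n\ge0$ and $f_0,\dots,f_{n-1}\in[0,1]$, where

$$\ell_0=1,\qquad \ell_{t+1}=1-\exp\big(-\ell_t^2-2f_t\ell_t(1-\ell_t)\big). \tag{4}$$

We have $c_2=\ln4-1$, and we will prove $1/3\le c_{\rm G}<0.441$.

**Theorem 1.** *Consider scheme* G *with $c=c_{\rm G}$, or scheme* S$_\rho$ *with $c=c_\rho$. For every $\varepsilon>0$ there are $g_0$, $\mu_0$ and $a>0$, independent of $N$ and of the law of the weights, with the following property. If $\mu\ge\mu_0$, then with probability at least $1-e^{-a\mu}$,*

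$$\min\{N,(c-\varepsilon)\mu\}\le D_g\le\min\{N,(c+\varepsilon)\mu\}\qquad\text{for all } g_0\le g\le e^{a\mu}.$$

Some upper limit on $g$ is unavoidable, because each generation has a fixed positive probability of turning the whole population into copies of one individual.

Scheme M loses no dimension, since its steps are invertible. It meets a different obstacle.

**Theorem 2.** *Consider scheme* M *with $\mathrm E\big|\ln|\beta|\big|<\infty$. There are constants $\lambda_1>\dots>\lambda_{\mu-1}$, independent of $N$, such that almost surely*

$$\lim_{g\to\infty} g^{-1}\ln\sigma_i^{(g)}=\lambda_i\qquad(1\le i\le\min\{N,\mu-1\}).$$

*For SBX with any $\eta\ge0$ we have $\lambda_i=-\lambda_{\mu-i}$. Hence exactly $\min\{N,\mu/2-1\}$ principal axes grow exponentially, and all $N$ do so if and only if $\mu\ge2N+2$.*

## III. Analysis of the Dimension over a Fixed Number of Generations

Sections III and IV concern G and S$_\rho$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-a\mu}$ for all large $\mu$. Here $a>0$ and the threshold for $\mu$ may depend on the parameters held fixed. The letter $K$ denotes constants independent of $\mu$.

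### A. Lines of descent

Write the individuals as the rows of a matrix $X^{(g)}$. Then $X^{(g)}=M_gX^{(0)}$, where $M_g$ is a random $\mu\times\mu$ matrix with $M_g\mathbf 1=\mathbf 1$.

A *line* from time $t$ to time $t'$ is a sequence of one or more individuals, each a parent of the next. The first is alive at time $t$, the others are born after $t$, and the last is alive at time $t'$. For $t\le u\le t'$, the last member born by time $u$ is alive at time $u$, so the line can be split there.

Let $R[t,t']$ be the maximal number of pairwise disjoint lines from $t$ to $t'$, and put $R_g:=R[0,g]$. Enlarging the interval cannot increase $R$. By Menger's theorem, $R[t,t']$ is also the minimal size of a *cut*, that is, a set of individuals meeting every such line.

The next lemma is an instance of the classical relation between generic rank and disjoint paths [13], [14].

**Lemma 1.** *Almost surely, $\operatorname{rank}M_g=R_g$ and $D_g=\min\{N,R_g-1\}$.*

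*Proof.* Start from the unit vectors, so that generation $g$ consists of the rows of $M_g$. By induction on the order of birth, each row is a linear combination of the members of any cut. Hence the rank is at most $R_g$.

Now fix the pedigree and $R_g$ disjoint lines. Choose the weights so that every member of a line is a copy of its predecessor. In scheme G this is possible with $\beta=\pm1$, because two siblings on disjoint lines have different predecessors. A certain minor of order $R_g$ then equals $\pm1$. This minor is therefore a nonzero polynomial in the weights, and it almost surely does not vanish.

Finally, $D_g+1$ is the rank of $M_g[\mathbf 1\;X^{(0)}]$. Since $M_g\mathbf 1\ne0$, this rank equals $\min\{N+1,R_g\}$ for almost every $X^{(0)}$. ∎

We may thus work with the rows $z_1,\dots,z_\mu$ of $M_g$. Their rank obeys no closed recursion, so we follow a whole function. Let $S_\ell$ contain each index independently with probability $\ell$, and define the *rank profile*

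$$\psi(\ell):=\mu^{-1}\,\mathrm E\big[\dim\operatorname{span}\{z_i:i\in S_\ell\}\;\big|\;z_1,\dots,z_\mu\big].$$

It is nondecreasing and 1-Lipschitz, with $\psi(0)=0$. It is concave because rank is submodular. Writing $\psi_g$ for the profile of generation $g$, we have $\psi_0(\ell)=\ell$ and $\psi_g(1)=R_g/\mu$.

### B. Calculation of the effect of crossover

Fix arbitrary vectors $z_1,\dots,z_\mu$. Take two independent Poisson processes of rate $\mu$. The first delivers *copies* of uniformly chosen $z_i$. The second delivers independent *children*, each formed from $\rho$ uniformly chosen $z_i$ with weights having a density. Let $L(s,b)$ be the span of the copies up to time $s$ and the children up to time $b$. Put

$$r:=\frac{\dim L}{\mu},\qquad F:=\frac{\#\{i:z_i\in L\}}{\mu},\qquad \Phi:=\mathrm Er,\qquad m:=\mathrm EF.$$

Then $\Phi(s,0)=\psi(1-e^{-s})$. For $0\le v\le\rho$, define the convex function

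$$\Lambda(v):=\max_{0\le f\le1}\{1-f^\rho-v(1-f)\}. \tag{5}$$

The maximum is attained where $v=\rho f^{\rho-1}$. For $\rho=2$ this gives $\Lambda(2f)=(1-f)^2$.

**Lemma 2.** *For $s,b\in[0,S]$, with $K$ depending only on $S$ and $\rho$,*

$$0\le\min_{0\le v\le\rho}\{\Phi(s+bv,0)+b\Lambda(v)\}-\Phi(s,b)\le K\mu^{-1/6}.$$

This is a Hopf–Lax formula. The proof borrows the adaptive interpolation of Barbier and Macris [15]; see also the Hamilton–Jacobi approach of Mourrat [16].

*Proof.* A new copy raises the dimension with probability $1-F$. A new child lies in $L$ if all its parents do. Otherwise, the weights that put it in $L$ form a null set. Hence the smooth function $\Phi$ satisfies

$$\partial_s\Phi=1-\mathrm EF,\qquad\partial_b\Phi=1-\mathrm EF^\rho.$$

Along any path $\tau\mapsto(s(\tau),b-\tau)$ with $s'(\tau)=v(\tau)$, we obtain

$$\Phi(s(0),b)=\Phi(s(b),0)+\int_0^b\mathrm E\big[1-F^\rho-v(\tau)(1-F)\big]\,d\tau. \tag{6}$$

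Taking $v$ constant proves the first inequality.

For the second inequality we need $F$ to be concentrated for most $s$. Let $S':=(\rho+1)S+1$. We claim that

$$\int_0^{S'}\operatorname{Var}F(s,b)\,ds\le K\mu^{-1/3}\qquad(0\le b\le S). \tag{7}$$

Let $\bar F(s)$ be the average of $F(\cdot,b)$ over $[s,s+w]$, where $0<w\le1$. The quantity

$$r(s+w,b)-r(s,b)-w(1-\bar F(s))$$

is a martingale increment with variance at most $w/\mu$. One additional copy or child changes $r$ by at most $1/\mu$. The Poincaré inequality for Poisson processes therefore gives $\operatorname{Var}r(s,b)\le(s+b)/\mu$. It follows that $\operatorname{Var}\bar F(s)\le K/(w^2\mu)$.

Since $F$ is nondecreasing in $s$ and lies in $[0,1]$,

$$\int_0^{S'}(\bar F-F)^2\,ds\le\int_0^{S'}\big[F(s+w,b)-F(s,b)\big]\,ds\le w.$$

The choice $w=\mu^{-1/3}$ proves (7).

Now let $\theta:=\mu^{-1/6}$. For $u\in[0,\theta]$, let $s_u$ solve

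$$s_u'(\tau)=v(\tau):=\rho\,m(s_u(\tau),b-\tau)^{\rho-1},\qquad s_u(0)=s+u.$$

Taylor's formula gives $\mathrm EF^\rho\le m^\rho+\binom\rho2\operatorname{Var}F$. So the integrand of (6) is at least $\Lambda(v(\tau))-\binom\rho2\operatorname{Var}F$. Let $\bar v$ be the average of $v(\tau)$ over $[0,b]$. Using $0\le\partial_s\Phi\le1$ and the convexity of $\Lambda$, we get

$$\Phi(s,b)\ge\Phi(s+b\bar v,0)+b\Lambda(\bar v)-\theta-\binom\rho2\int_0^b\operatorname{Var}F(s_u(\tau),b-\tau)\,d\tau.$$

Because $m$ is nondecreasing in its first argument, $\partial_us_u(\tau)\ge1$. By (7), the average of the last integral over $u\in[0,\theta]$ is thus at most $K\mu^{-1/3}/\theta$. A value of $u$ that does no worse than the average gives the second inequality. ∎

### C. The generational scheme

Condition on generation $g$, and consider the children whose indices lie in $S_\ell$. With probability $\ell^2$ a mating contributes both children, which span the same space as two independent copies. With probability $2\ell(1-\ell)$ it contributes exactly one child.

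The expected numbers of copies and of single children are $\mu\ell^2$ and $\mu\ell(1-\ell)$. Replacing the actual numbers by independent Poisson numbers changes the expected dimension by $O(\sqrt\mu)$. The conditional mean of $\psi_{g+1}(\ell)$ is therefore $\Phi(\ell^2,\ell(1-\ell))+O(\mu^{-1/2})$. By Lemma 2, it equals $(\mathcal T\psi_g)(\ell)+O(\mu^{-1/6})$, where

$$(\mathcal T\psi)(\ell):=\min_{0\le f\le1}\Big\{\psi\big(1-e^{-\ell^2-2f\ell(1-\ell)}\big)+\ell(1-\ell)(1-f)^2\Big\}. \tag{8}$$

Changing one mating changes $\psi_{g+1}(\ell)$ by at most $2/\mu$. Apply McDiarmid's inequality on a finite grid of values of $\ell$, and use the Lipschitz property. For every $\delta>0$, this gives $\|\psi_{g+1}-\mathcal T\psi_g\|_\infty\le\delta$ w.o.p.

The map $\mathcal T$ is monotone and nonexpansive in the supremum norm. Hence, for fixed $g$, the profile $\psi_g$ is w.o.p. within any fixed distance of $\Psi_g:=\mathcal T^g\psi_0$. Taking $f=0$ shows $\mathcal T\psi_0\le\psi_0$, so $\Psi_g$ decreases in $g$. Unfolding (8) identifies $\lim_g\Psi_g(1)$ with $c_{\rm G}$.

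We have shown the following for $c=c_{\rm G}$:

$$\text{for every }\varepsilon>0\text{ and every sufficiently large fixed }g,\quad|R_g/\mu-c|\le\varepsilon\ \text{ w.o.p.} \tag{9}$$

*Bounds on $c_{\rm G}$.* Choosing $f_t=1$ costs nothing in (3) and drives $\ell_t$ to $0.549236\ldots$, the positive root of $\ell=1-e^{-2\ell+\ell^2}$. Continuing from there with

$$f=0.95,\ 0.88,\ 0.75,\ 0.53,\ 0.29,\ 0.09$$

gives the value $0.4408\ldots$. Thus $c_{\rm G}<0.441$.

For a lower bound, note that $\Psi_g$ is concave and nondecreasing, being a limit of profiles. So $\Psi_g(2/5)\ge1/3$ implies $\Psi_g(\ell)\ge\min\{5\ell/6,\,1/3\}$ for all $\ell$. The convex function

$$\tfrac56\big(1-e^{-0.16-0.48f}\big)+0.24(1-f)^2$$

has value $0.33360\ldots$ and derivative $0.00022\ldots$ at $f=0.42$, so it exceeds $1/3$ on $[0,1]$. By (8), $\Psi_{g+1}(2/5)\ge1/3$. Induction gives $c_{\rm G}\ge1/3$.

Solving the optimality conditions of (3) numerically gives $c_{\rm G}\approx0.4406$. These digits are not certified, and no proof uses them.

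### D. The steady-state scheme

Let $1/h$ be a large fixed integer, and divide each generation into $1/h$ batches of $h\mu+O(1)$ steps. Constants multiplying $h^2$ below depend only on $\rho$.

Modify a batch so that all parents are read from the population at its start. A child is affected only if the position of one of its parents was overwritten earlier in the batch. The expected number of such children is $O(h^2\mu)$.

In the modified batch, $S_\ell$ picks out a uniformly distributed set of old individuals together with some independent children. Their numbers are $(1-h)\ell\mu$ and $h\ell\mu$, up to mean errors $O(h^2\mu+\sqrt\mu)$. So the conditional mean of the new profile is

$$\Phi(s,h\ell)+O(h^2+\mu^{-1/2}),\qquad\text{where } 1-e^{-s}=(1-h)\ell.$$

Changing one step changes the matrix of the batch by a matrix of rank at most two, so McDiarmid's inequality applies again. Lemma 2 then gives, w.o.p. and for all $\ell$,

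$$\psi^{\rm new}(\ell)=\min_{0\le v\le\rho}\Big\{\psi^{\rm old}\big(\ell+h\ell[v(1-\ell)-1]\big)+h\ell\Lambda(v)\Big\}+O(h^2). \tag{10}$$

This recursion has an explicit stationary solution up to $O(h^2)$. Put $\ell^*:=1-1/\rho$. For $\ell\le\ell^*$, define $f(\ell)\in[0,1]$ by

$$1+f+\dots+f^{\rho-1}=\frac1{1-\ell}. \tag{11}$$

For $\ell>\ell^*$, put $f(\ell):=1$. The function $f$ is Lipschitz. Define

$$W(\ell):=\int_0^\ell\big(1-f(u)^\rho\big)\,du,\qquad v(\ell):=\rho f(\ell)^{\rho-1}.$$

Then $1-f^\rho=W'$ and $1-f=(1-\ell)W'$ on all of $[0,1]$. Substituting these into (5) yields

$$\Lambda(v)+W'(\ell)\,[v(1-\ell)-1]\ge0,$$

with equality at $v=v(\ell)$.

Put $\chi:=\psi-W$ and $\Delta(\ell):=\ell\,[v(\ell)(1-\ell)-1]$. Since $W'$ is Lipschitz, (10) gives

$$\min\chi^{\rm old}-Kh^2\;\le\;\chi^{\rm new}(\ell)\;\le\;\chi^{\rm old}\big(\ell+h\Delta(\ell)\big)+Kh^2. \tag{12}$$

Initially $\chi\ge0$. After $g$ generations, the left inequality therefore gives $\chi(1)\ge-Kgh$.

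For the upper bound, note that $\chi$ is always 1-Lipschitz and satisfies $\chi(\ell)\le\ell$. Also, $\Delta$ is continuous and negative except at $0$ and $\ell^*$. Below $\ell^*$ this follows from (11), because $\rho f^{\rho-1}<1+f+\dots+f^{\rho-1}$.

Apply the right inequality of (12) backward in time, starting at $\ell=1$. When the argument first falls below $\ell^*+\varepsilon$, replace it by its minimum with $\ell^*-\varepsilon$, at a cost of at most $2\varepsilon$. Then continue until it falls below $\varepsilon$. The number of generations needed is bounded independently of $h$. For every sufficiently large $g$ we thus have $\chi(1)\le3\varepsilon+Kgh$.

Choosing $h$ small proves (9) with $c=W(1)$. Two integrations by parts, using $\ell=1-(1-f)/(1-f^\rho)$, give

$$W(1)=\int_0^1\rho f^{\rho-1}\Big(1-\frac{1-f}{1-f^\rho}\Big)df=1+\int_0^1\ln(1-f^\rho)\,df=c_\rho.$$

## IV. Analysis of the Dimension over Exponentially Many Generations

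The errors in Section III accumulate from one generation to the next, so that argument cannot reach long times. We show instead that a minimal cut of a long pedigree can be moved into a window of bounded length at little cost.

### A. The ancestors of a set

In scheme G, place the children in uniformly random order and label them by position. This does not change the law of $R$. In scheme S$_\rho$, label the children of a generation by their step numbers.

Consider one generation. Let $V$ be a set of positions at its end, and let $C$ be a set of labels. Let $A(V,C)$ be the set of positions at its start from which some line leads to $V$ and avoids $C$ after its first member.

**Lemma 3.** *For each scheme there are $K$, $\ell^*\in(0,1)$ and a continuous increasing map $\phi:[0,1]\to[0,1]$, with $\phi(\ell)>\ell$ on $(0,\ell^*)$ and $\phi(\ell)<\ell$ on $(\ell^*,1]$, such that for every $\delta>0$,*

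$$\Big|\,\frac{|A(V,C)|}{\mu}-\phi\Big(\frac{|V|}{\mu}\Big)\Big|\le\delta+K\frac{|C|}\mu\qquad\text{w.o.p.} \tag{13}$$

*The bound on the failure probability is the same for all fixed $V$ and $C$.*

*Proof.* In scheme G, a set $V$ of density $\ell$ meets about a fraction $2\ell-\ell^2$ of the matings. Their parents cover about a fraction $\phi(\ell):=1-e^{-2\ell+\ell^2}$ of the positions. Both counts are exponentially concentrated by bounded differences. The set $C$ removes at most $2|C|$ parents. The map $\phi$ is strictly concave, with $\phi'(0)=2$ and $\phi(1)<1$, which gives the required $\ell^*$.

In scheme S$_\rho$, read the steps backward. If the overwritten position belongs to the current set, it is deleted. Unless the step lies in $C$, the positions of the parents are then added. At density $\ell$, the expected change of size in a step outside $C$ is $\ell[\rho(1-\ell)-1]+O(1/\mu)$. Every change is at most $\rho$ in absolute value. The inequalities of Azuma and Gronwall give (13), where $\phi$ is the time-one map of $\dot\ell=\ell[\rho(1-\ell)-1]$ and $\ell^*=1-1/\rho$. ∎

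### B. Localization of a minimal cut

**Lemma 4.** *For every sufficiently small $\varepsilon>0$ there are $T$ and $a>0$ such that, for all large $\mu$ and all $g\ge T$, with probability at least $1-ge^{-a\mu}$,*

$$R[0,g]\ge\min_{0\le t\le g-T}R[t,t+T]-3\varepsilon\mu.$$

*Proof.* We first establish two properties of windows of bounded length.

(i) *For a suitable $T_1$, the following holds w.o.p. in a given window of $T_1$ generations. No backward sequence $V_{t-1}=A(V_t,C_t)$ with $\sum|C_t|\le\mu$ has all its densities in $[\varepsilon,\ell^*-\varepsilon]$.*

Let $\gamma>0$ be the minimum of $\phi(\ell)-\ell$ on this interval. Fix the set at the end of the window and all the sets $C_t$. There are at most $2^\mu(eT_1)^\mu$ choices.

Call a generation *bad* if (13) fails with $\delta=\gamma/2$. Conditionally on the later generations, this has probability at most $e^{-a_1\mu}$, where $a_1>0$ does not depend on $T_1$. If all densities stay in the interval and $B$ generations are bad, adding up the increments of the density gives

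$$1\ge(T_1-B)\gamma/2-K-B.$$

For large $T_1$ this forces $B\ge\gamma T_1/4$. The failure probability in (i) is therefore at most

$$2^\mu(eT_1)^\mu\,2^{T_1}e^{-a_1\gamma T_1\mu/4}.$$

This is exponentially small in $\mu$ once $T_1$ is a sufficiently large constant.

(ii) *Let $U_t$ be the set of individuals that start a line from $t$ to $t+T_2$. For a suitable $T_2$, we have $|U_t|\le(\ell^*+\varepsilon)\mu$ w.o.p.*

This follows by iterating (13) with $C=\emptyset$, since the iterates of $\phi$ starting at $1$ converge to $\ell^*$.

Put $T:=T_1+T_2+1$, and assume that (i) and (ii) hold in all windows within $[0,g]$. By a union bound, this has the probability claimed in the lemma.

Let $C$ be a minimal cut for $[0,g]$, so that $|C|=R[0,g]\le\mu$. Let $V_t$ consist of the individuals that start a line from $t$ to $g$ avoiding $C$ after its first member. Then $V_0\subseteq C$, and $V_{t-1}=A(V_t,C_t)$, where $C_t$ is the part of $C$ born in generation $t$.

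Let $t_1$ be the last time with $|V_{t_1}|\le\varepsilon\mu$, or $t_1=0$ if there is none. In both cases, $C\cup V_{t_1}$ is a cut for $[t_1,g]$ of size at most $|C|+\varepsilon\mu$. If $g-t_1\le T$, then $R[g-T,g]\le|C|+\varepsilon\mu$, and we are done.

Otherwise, all $V_t$ with $t>t_1$ have density above $\varepsilon$. By (i), there is a time $t_2\in(t_1,t_1+T_1+1]$ with $|V_{t_2}|\ge(\ell^*-\varepsilon)\mu$. Since $V_{t_2}\subseteq U_{t_2}$, property (ii) gives $|U_{t_2}\setminus V_{t_2}|\le2\varepsilon\mu$. We claim that

$$C\cup V_{t_1}\cup(U_{t_2}\setminus V_{t_2})$$

is a cut for $[t_1,t_2+T_2]$.

Suppose a line avoids this set. Its member at time $t_2$ belongs to $U_{t_2}$, and hence to $V_{t_2}$. From that member, the line can be continued to time $g$ without meeting $C$. Its first member then lies in $V_{t_1}$, a contradiction.

Consequently $R[t_1,t_1+T]\le R[t_1,t_2+T_2]\le|C|+3\varepsilon\mu$. ∎

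### C. Proof of Theorem 1

The upper bound follows from (9), because $R_g$ is nonincreasing in $g$.

For the lower bound, note that Lemma 4 remains true when $T$ is increased. Choose $T$ so large that (9) also applies to $R_T$. Each $R[t,t+T]$ has the law of $R_T$. A union bound over $t$ then gives some $a'>0$ such that

$$\Pr\big[R_g<(c-4\varepsilon)\mu\big]\le2ge^{-a'\mu}\qquad(g\ge T).$$

Apply this with $g=\lceil e^{a\mu}\rceil$ and $a=a'/3$. Monotonicity extends the bound to all earlier generations. Lemma 1 and an adjustment of $\varepsilon$ and $a$ finish the proof. The constants depend on neither $N$ nor the law of the weights, because $R_g$ is a function of the pedigree alone. ∎

## V. Analysis of Mating without Replacement

In scheme M, a generation multiplies the population matrix by $B\Pi$. Here $\Pi$ is a uniform permutation matrix, and $B$ is block diagonal with the blocks given by (1). Each block is symmetric, fixes $(1,1)$ and multiplies $(1,-1)$ by $-\beta$.

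Both $B$ and $\Pi$ fix $\mathbf 1$ and preserve the $(\mu-1)$-dimensional space $H:=\mathbf 1^\perp$, which contains the columns of the centered population. From now on all matrices are restricted to $H$.

### A. The growth rates of the principal axes

The assumption on $\ln|\beta|$ gives $\mathrm E\ln^+\|(B\Pi)^{\pm1}\|<\infty$. Let $\lambda_1\ge\dots\ge\lambda_{\mu-1}$ be the Lyapunov exponents of the product $M_g$, that is, the exponential growth rates of its singular values.

By Oseledets' theorem, almost surely every vector of $\bigwedge^kH$ outside a random proper subspace grows at the rate $\lambda_1+\dots+\lambda_k$. For $k\le\min\{N,\mu-1\}$, the wedge product of the first $k$ columns of the centered initial population almost surely avoids this subspace. Indeed, these columns have a density and are independent of the subspace, and decomposable vectors span $\bigwedge^kH$.

Up to factors independent of $g$, the product $\sigma_1^{(g)}\cdots\sigma_k^{(g)}$ lies between the norm of the image of this wedge product and $\|\bigwedge^kM_g\|$. Hence $g^{-1}\ln\sigma_k^{(g)}\to\lambda_k$.

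To show that the exponents are distinct, we use a theorem of Gol'dsheid and Margulis [17], which builds on [18]:

> Consider independent, identically distributed matrices $A$ in $GL_n(\mathbb R)$ with $\mathrm E\ln^+\|A^{\pm1}\|<\infty$. If the Zariski closure of the group generated by their support contains $SL_n(\mathbb R)$, then their $n$ Lyapunov exponents are distinct.

Since $\beta$ has a density, the Zariski closure in our case contains $B\Pi$ for every $\Pi$ and all nonzero values of the factors $\beta$. Setting all factors equal to $-1$ gives the permutations. Varying one factor and conjugating by permutations gives the matrices

$$I+(t-1)u_{ij}u_{ij}^{\mathrm T},\qquad u_{ij}:=(e_i-e_j)/\sqrt2,\quad t>0.$$

The Lie algebra of the closure thus contains the $\binom\mu2$ matrices $u_{ij}u_{ij}^{\mathrm T}$. They are linearly independent, as their off-diagonal entries show. By counting dimensions, they span all symmetric maps of $H$, and their commutators span the antisymmetric ones. The closure therefore contains $SL(H)$, and the exponents are distinct.

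### B. The SBX operator

By (2), $\ln\beta$ has the symmetric density $\frac12(\eta+1)e^{-(\eta+1)|t|}$. So $\beta$ and $1/\beta$ have the same law. Inverting $B$ replaces each $\beta$ by $1/\beta$, and therefore

$$\big((B\Pi)^{-1}\big)^{\mathrm T}=B^{-1}\Pi$$

has the same law as $B\Pi$. It follows that $(M_g^{-1})^{\mathrm T}$ has the same law as $M_g$. Its singular values are the reciprocals of those of $M_g$, which gives $\lambda_i=-\lambda_{\mu-i}$.

As the exponents are distinct,

$$\lambda_1>\dots>\lambda_{\mu/2-1}>\lambda_{\mu/2}=0>\lambda_{\mu/2+1}>\dots>\lambda_{\mu-1}.$$

For $\mu\le N$ we have $\sigma_N^{(g)}=0$. For $\mu>N$, the smallest axis grows exponentially exactly when $N\le\mu/2-1$. This proves Theorem 2. ∎

## VI. Expected Variance versus Number of Directions

For scheme G, the expected variance along each fixed direction is multiplied by $\frac12(1+\overline{\beta^2})-1/\mu$ per generation, where $\overline{\beta^2}=\mathrm E\beta^2$ [1]. The resulting conditions are $\mu>(\eta+3)(\eta-1)/2$ for SBX with $\eta>1$, and $\mu>6$ for BLX-0.5. They depend on the operator but not on $N$. The conditions in Table I are linear in $N$, and no tuning of the operator's parameter relaxes them.

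**TABLE I.** Population sizes for line crossover in a flat landscape. The first three rows are asymptotic in $N$ and refer to the time range of Theorem 1. The last row is exact.

| Scheme | Directions counted | Their number for large $N$ | Critical population size |
|---|---|---|---|
| G | spanned | $c_{\rm G}\mu\approx0.44\mu$ (numerical) | $\approx2.27N$ |
| S$_2$ | spanned | $(\ln4-1)\mu\approx0.386\mu$ | $\approx2.59N$ |
| S$_3$ | spanned | $c_3\mu\approx0.555\mu$ | $\approx1.80N$ |
| M with SBX | exponentially growing | $\mu/2-1$ | $2N+2$ |

For example, take scheme G with $\eta=2$, $\mu=2N$ and $N$ large. The expected variance grows exponentially along every fixed direction. Yet, with high probability, more than 11% of the dimensions vanish within a bounded number of generations. Line crossover cannot restore them, whatever landscape the population meets afterwards.

The table also shows that having descendants is not enough to contribute a dimension. By Lemma 3, the fraction of individuals with distant descendants is about $0.549$ in scheme G and $1-1/\rho$ in scheme S$_\rho$. Both values are strictly larger than the corresponding constants $c$.

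## VII. Conclusions

We have determined how many directions a mutation-free GA with line crossover retains in a flat landscape. With sampling with replacement, a large population keeps a fixed fraction $c$ of its size as dimensions for exponentially many generations, up to the limit $N$. The fraction depends only on the mating scheme, so $\mu\approx N/c$ is a sharp threshold for spanning the search space. With pairing without replacement, SBX satisfies the spreading postulate of [1] in all directions at once exactly when $\mu\ge2N+2$.

Some questions remain open. Theorem 1 counts the directions that are spanned, and does not say how many of them expand. For BLX and FR in scheme M, we have not determined the number of positive exponents. The effect of fitness-dependent selection on the constants is also unknown.

## References

[1] H.-G. Beyer and K. Deb. On the analysis of self-adaptive evolutionary algorithms. Technical Report CI-69/99, University of Dortmund, 1999.

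[2] K. Deb and R. B. Agrawal. Simulated binary crossover for continuous search space. *Complex Systems*, 9:115–148, 1995.

[3] L. J. Eshelman and J. D. Schaffer. Real-coded genetic algorithms and interval schemata. In *Foundations of Genetic Algorithms 2*, pages 187–202, 1993.

[4] H.-M. Voigt, H. Mühlenbein, and D. Cvetković. Fuzzy recombination for the Breeder Genetic Algorithm. In *Proc. 6th Int'l Conf. on Genetic Algorithms*, pages 104–111, 1995.

[5] J. Lengler, A. Opris, and D. Sudholt. Analysing equilibrium states for population diversity. arXiv:2304.09690, 2023.

[6] A. V. Kononova, D. W. Corne, P. De Wilde, V. Shneer, and F. Caraffini. Structural bias in population-based algorithms. arXiv:1408.5350, 2014.

[7] K. Nguyen, T. Nguyen, Y. Kovchegov, and V. Le. Distributed data replenishment. *IEEE Transactions on Parallel and Distributed Systems*, 24, 2013.

[8] V. Abdrashitov and M. Médard. Durable network coded distributed storage. In *Proc. 53rd Allerton Conference*, pages 851–856, 2015.

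[9] V. Abdrashitov and M. Médard. Staying alive: Network coding for data persistence in volatile networks. In *Proc. 50th Asilomar Conference*, 2016.

[10] J. T. Chang. Recent common ancestors of all present-day individuals. *Advances in Applied Probability*, 31:1002–1026, 1999.

[11] C. Bordenave, M. Lelarge, and J. Salez. Matchings on infinite graphs. *Probability Theory and Related Fields*, 157:183–208, 2013.

[12] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich, and M. Rolvien. The rank of sparse random matrices. arXiv:1906.05757, 2019.

[13] B. Lindström. On the vector representations of induced matroids. *Bulletin of the London Mathematical Society*, 5:85–90, 1973.

[14] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong. A random linear network coding approach to multicast. *IEEE Transactions on Information Theory*, 52:4413–4430, 2006.

[15] J. Barbier and N. Macris. The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference. *Probability Theory and Related Fields*, 174:1133–1185, 2019.

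[16] J.-C. Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. *Annales Henri Lebesgue*, 4:453–484, 2021.

[17] I. Ya. Gol'dsheid and G. A. Margulis. Lyapunov indices of a product of random matrices. *Russian Mathematical Surveys*, 44(5):11–71, 1989.

[18] Y. Guivarc'h and A. Raugi. Frontière de Furstenberg, propriétés de contraction et théorèmes de convergence. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 69:187–242, 1985.
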